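# Matrix Approximation with Side Information: How Many Columns Does Rank Control Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbitrary $n\times m$ matrix is observed through full columns. It is to be approximated by a matrix of rank at most $r<\min(n,l)$ whose rows lie in a known $l$-dimensional space. With probability $2/3$, the squared Frobenius error must be within a factor $1+\varepsilon$ of that of the best such approximation. For every choice of the known space, we determine the number of columns required up to absolute constants, and we show that two rounds of sampling attain it. When the leverage scores of the space are at most $\varepsilon^2$, this number is $\Theta(l/\varepsilon+r/\varepsilon^2)$, and we also determine the saving obtained by allowing a larger output rank. For polynomial side information on a fine equispaced grid and small $\varepsilon$, non-adaptive sampling takes $\Theta(l/\varepsilon^2)$ columns and uniform sampling takes $\Omega(l^2/\varepsilon^2)$, even when $r=1$.

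## I. Introduction

Chae, Narayanamurthy, Bac, Sharada and Mitra [1] study matrices $M=QS+E$, where $S$ is a known polynomial basis and only whole columns of $M$ can be observed. Their algorithm, QPMA, samples $d$ of the $m$ columns uniformly and returns an approximation of a prescribed rank $r$. They single out control of the rank as its advantage over their earlier method. Their error bound has factors that grow with $m/d$, and they leave open which other side information can be handled. We ask how many columns any method needs for a nearly optimal rank-$r$ answer.

Without the rank constraint, this is active linear regression. Chen and Price [2] show that $O(l/\varepsilon)$ non-adaptive samples suffice and that this is optimal in the worst case. The closest work with constraints is by Gajjar, Kumar, Makkar, Musco and Zhou [3]. They note that the affine embeddings of [4] give $O(l\log l/\varepsilon^2)$ samples for any constraint, and they improve this for convex sets and for sets inside a small ellipsoid. They also prove an adaptive lower bound of $\Omega(l/\varepsilon^2)$ for the constraint $\{-1,1\}^l$ on a particular design. Matrices of rank at most $r$ form a non-convex cone that spans the whole space, so neither improvement applies to them, and the lower bound does not concern them. The best bound we can derive directly from earlier work is $O(l/\varepsilon^2)$, by running [2] at accuracy $\varepsilon^2$.

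Other results on low-rank approximation use different access. Column subset selection reads the whole matrix [5], the adaptive method of [6] reads entries of every column, and [7] needs a positive semidefinite input. Linear measurements are studied in [8], and are combined with known row spaces, without a rank constraint, in [9].

Our contributions are the following.

1. For every $S$, we determine the adaptive column complexity up to absolute constants. An efficient two-round algorithm attains it.
2. For $S$ with leverage scores at most $\varepsilon^2$, we determine the trade-off between the number of columns and extra output rank.
3. For polynomials on a fine equispaced grid and small $\varepsilon$, we show that non-adaptive sampling loses a factor of order $\min(l/r,1/\varepsilon)$. Uniform sampling, as used by QPMA, loses a further factor of order at least $l$.

Section II recalls the application and Section III gives the problem and the algorithm. Section IV states the results and key lemmas. The proofs are in the Appendix.

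We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The rank-$k$ truncated SVD of $X$ is $[X]_k$, and $X_j$ is the $j$-th column of $X$. We put $\beta(X)=\|X-[X]_r\|_F$, which is 1-Lipschitz in the Frobenius norm. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve only absolute constants, which we do not optimize.

## II. Motivating Application

In [1], a column lists the Hessian eigenvalues at one point of a chemical reaction path. Each column requires an expensive quantum chemistry computation, and each row is close to a polynomial in the reaction coordinate.

The user may choose the points, and computations at different points can run in parallel. Both the number of columns and the number of rounds therefore matter. Our results quantify the value of choosing the points, of waiting for one batch before ordering another, and of relaxing the rank.

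## III. Problem Formulation and Algorithm

### A. Problem setting

Let $S\in\mathbb R^{l\times m}$ be known, with rank $l$ and row space $\mathcal S$. Let $M\in\mathbb R^{n\times m}$ be arbitrary. Throughout,
$$q=\min(n,l),\quad 1\le r<q,\quad 0\le t\le q-r,\quad \theta=\frac{t}{q-r},\quad 0<\varepsilon\le1 .$$
An algorithm *succeeds* if it returns $\hat M=\hat QS$ of rank at most $r+t$ with
$$\|M-\hat M\|_F^2\le(1+\varepsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}=\min_{\operatorname{rank}Q\le r}\|M-QS\|_F^2 .$$
Exact rank control is the case $t=0$.

Let $d_{\rm ad}$ be the least $d$ such that some randomized algorithm reads at most $d$ columns, chosen adaptively, and succeeds on every $M$ with probability at least $2/3$. Define $d_{\rm non}$ in the same way when the sampled set $\mathcal C$ is drawn before any column is seen. Define $d_{\rm unif}$ likewise when $\mathcal C$ is a uniformly random $d$-subset.

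Let $V\in\mathbb R^{m\times l}$ be an orthonormal basis of $\mathcal S$, with rows $v_j^T$. The leverage scores are $\tau_j=\|v_j\|^2$, and $\tau=\max_j\tau_j$. Put
$$B=MV,\qquad E=M-BV^T,\qquad \nu=\|E\|_F,\qquad \beta=\beta(B).$$
Every output has the form $\tilde BV^T$ and has squared error $\nu^2+\|B-\tilde B\|_F^2$. Hence $\mathrm{OPT}=\nu^2+\beta^2$. Success means that the *excess* $\|B-\tilde B\|_F^2-\beta^2$ is at most $\varepsilon\,\mathrm{OPT}$.

### B. Two-Round Matrix Approximation Algorithm

We start from a pilot estimate. Applying [2, Theorem 1.1] to all rows of $M$ with one common sample gives the following.

**Fact 1** [2]**.** For $0<\alpha<1$, an efficient randomized procedure that sees only $V$ selects and weights $O(l/\alpha)$ indices so that, for every $M$, the weighted least-squares estimate $B_0$ satisfies $\mathbb E\|B_0-B\|_F^2\le\alpha\nu^2$.

The pilot then serves as a control variate. Given $G\succ0$, include each $j$ in a fresh sample $\mathcal C$ independently with probability $p_j=\min(1,v_j^TGv_j)$, and set
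$$B(G)=B_0+\sum_{j\in\mathcal C}p_j^{-1}(M_j-B_0v_j)v_j^T. \tag{1}$$

For an estimate $B_1$ with SVD $\sum_i\sigma_ix_iz_i^T$, where all $\sigma_i>0$, define
$$H=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda}z_iz_i^T,\qquad \lambda=\frac{\beta(B_1)^2}{r}. \tag{2}$$
Then $0\preceq H\preceq I$. Also $\operatorname{tr}H\le2r$, since the terms with $i\le r$ and those with $i>r$ each contribute at most $r$. The numbers $v_j^THv_j$ are the ridge leverage scores of $B_1V^T$, with the regularization of Cohen, Musco and Musco [10].

**Algorithm 1.** Put $\delta^2=\varepsilon(\varepsilon+\theta)$.

1. **First round.** Compute $B_0$ with $\alpha=1/2$, and $B_1=B(G_1)$ with $G_1=1280\,I/\varepsilon$. Neither sample depends on $M$.
2. **Second round.** Form $H$ from (2), and compute $\hat B=B(G_2)$ with $G_2=G_1+1280\,H/\delta^2$.
3. **Output** $\hat M=[\hat B]_{r+t}V^T$.

## IV. Main Result and Proof Sketch

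**Definition 1.** For a matrix $W$ with rows $w_j^T$ and for $\eta>0$, let
$$K(W,\eta)=\sum_j\min\big(1,\|w_j\|^2/\eta\big).$$
Let $K_r(\eta)$ be the maximum of $K(W,\eta)$ over matrices $W$ with $r$ orthonormal columns in $\mathcal S$.

Note that $K(W,L\eta)\ge K(W,\eta)/L$ for $L\ge1$, and that $K(V,\eta)\ge l$ for $\eta\le1$.

### A. Main Result

**Theorem 1 (Arbitrary side information).** For $t=0$ and every $S$,
$$d_{\rm ad}\asymp K(V,\varepsilon)+K_r(\varepsilon^2).$$
Algorithm 1 attains this bound. In particular, if $\tau\le\varepsilon^2$, then $d_{\rm ad}\asymp l/\varepsilon+r/\varepsilon^2$.

**Theorem 2 (Extra rank).** If $\tau\le\varepsilon^2$, then for every $0\le t\le q-r$,
$$d_{\rm ad}\asymp\frac l\varepsilon+\frac{r}{\varepsilon\big(\varepsilon+\frac{t}{q-r}\big)} .$$
Algorithm 1 attains this bound.

**Theorem 3 (Polynomial side information).** There is an absolute constant $\varepsilon_0>0$ for which the following holds. Let $S_{ij}=s_j^{\,i-1}$ for distinct equispaced nodes $s_1,\dots,s_m$. If $t=0$, $\varepsilon\le\varepsilon_0$ and $m\ge32\,l^2/\varepsilon^2$, then
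$$d_{\rm ad}\asymp\frac l\varepsilon+\frac r{\varepsilon^2},\qquad d_{\rm non}\asymp\frac l{\varepsilon^2},\qquad \frac{l^2}{\varepsilon^2}\lesssim d_{\rm unif}\lesssim\frac{l^2}{\varepsilon^2}+l^2\ln l .$$

### B. Discussion

**Interpreting the bounds.** The term $l/\varepsilon$ is the known cost of regression [2], and $r/\varepsilon^2$ is the cost of rank control. Under the hypothesis of Theorem 2, one extra unit of rank reduces the second term to at most $r(q-r)/\varepsilon$.

With $r=1$ and $\varepsilon=1/l$, the three complexities in Theorem 3 have orders $l^2$, $l^3$ and $l^4$. The quadratic dependence of uniform sampling on the degree is familiar from scalar polynomial fitting [11], [12]. The gap between one and two rounds is caused by the rank constraint, since one round is optimal without it.

**Comparison with QPMA.** The bound in [1] is spectral, and assumes incoherence and a positive singular value gap. Its factors of $m/d$ can already be removed by choosing the columns as in Fact 1. Indeed, Weyl's inequality gives $\mathbb E\|M-[B_0]_rV^T\|\le\sigma_{r+1}(M)+3\nu$ from $O(l)$ columns.

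Our theorems concern the further step to near-optimal error. The upper bounds need no assumption on $M$. The lower bounds are worst-case and use nearly tied singular values, so they do not exclude better rates under a large gap or incoherence.

**Choice of norm.** Near-optimal spectral error cannot be obtained from few columns when $\tau$ is small. Let $n=2$, $r=1$ and $t=0$, and let $W$ have two orthonormal columns in $\mathcal S$. Form $M$ by adding 1 to a uniformly random entry $(i,j)$ of $W^T$. Keeping only row $i$ of $W^T$ gives squared spectral error at most $1+\sqrt\tau$.

Now run an algorithm with $d\le m/4$ on $W^T$, and let $u$ be a unit left null vector of its output. With probability at least $3/8$, column $j$ is unread and $u_i^2\ge1/2$. The output on $M$ is then the same, and its squared error is at least $\|u^TM\|^2\ge3/2-2\sqrt\tau$. We therefore use the Frobenius norm, as the experiments in [1] do.

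### C. Proof Sketch and Key Lemmas

For the upper bound, we show that a coarse estimate of $B$ identifies the few directions in which high accuracy is needed.

**Lemma 1.** Let $H$ be given by (2). If $\|B_1-B\|_F\le a$, $\|\hat B-B\|_F\le a$ and $\|(\hat B-B)H^{1/2}\|_F\le b$, then
$$\|B-[\hat B]_{r+t}\|_F^2\le(1-\theta/2)\beta^2+8b\beta+20a^2 .$$

Sampling for these directions costs no more, up to a constant, than sampling for the worst $r$-dimensional subspace.

**Lemma 2.** If $0\preceq H\preceq I$ and $\operatorname{tr}H\le2r$, then $K(VH^{1/2},\eta)\lesssim K_r(\eta)$ for all $\eta>0$.

For the lower bounds, we hide a small vector under noise. Let $\mathcal F$ denote the algorithm's random seed together with all its observations.

**Definition 2.** A random vector $y=x+z\in\mathbb R^m$ is *$\rho$-masked* for $W$ if:

- $x$ and $z$ are independent centered Gaussian vectors;
- $z$ has covariance $\operatorname{diag}(D_j)$, and $x_j=0$ whenever $D_j=0$;
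- $g=W^Ty$ satisfies $\|\mathbb E[y_jg]\|^2\le\rho D_j$ for all $j$.

**Lemma 3.** Suppose an algorithm reads a set $\mathcal C$ of columns of a matrix $Y$ whose $k$ rows are independent copies of a vector that is $\rho$-masked for $W$. Let $J=\{j:D_j>0\}$. Given $\mathcal F$, the matrix $YW$ is Gaussian, and its conditional mean $\mu$ satisfies $\mathbb E\|\mu\|_F^2\le k\rho\,\mathbb E|\mathcal C\cap J|$.

The next construction handles large and small leverage scores together.

**Lemma 4.** Let $W\in\mathbb R^{m\times k}$ and $K=K(W,\eta)\ge k$. There is a $(4\eta/K)$-masked vector $y$ for $W$, vanishing where $w_j=0$, with
$$\operatorname{Cov}y\preceq\tfrac2KI,\qquad \mathbb E\|x\|^2\le\tfrac kK,\qquad \mathbb E\|z\|^2\le1,\qquad \eta\le\mathbb E\|g\|^2\le2\eta .$$
If $W^TW=I$ and all $\|w_j\|^2\le\eta$, then also $\frac\eta kI\preceq\operatorname{Cov}g\preceq\frac{2\eta}kI$.

Finally, we let the hidden vector break a tie among $r+1$ singular values. Ignorance of $g$ then costs an amount linear in $\|g\|$, whereas in unconstrained regression the cost is quadratic.

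**Lemma 5.** Let $t=0$, and let $W$ have $r+1$ orthonormal columns in $\mathcal S$. Let $y$ be $\rho$-masked for $W$, with
$$\mathbb E\|y\|^2\le2,\qquad \mathbb E\|V^Ty\|^2\le2\varepsilon,\qquad \gamma^2:=\mathbb E\|g\|^2\ge10^{16}\varepsilon^2 .$$
Let $f$ be a unit eigenvector for the least eigenvalue of $\operatorname{Cov}g$, and let $M$ be $W^T+fy^T$ padded with zero rows. An algorithm that succeeds on this random $M$ with probability at least $2/3$ has $\rho\,\mathbb E|\mathcal C\cap J|>10^{-14}\gamma^2$.

## V. Conclusions

We determined the number of columns needed for near-optimal rank-$r$ Frobenius approximation within any known row space. Two rounds are always as good as full adaptivity, up to a constant. For polynomial side information on a fine grid, one round can be polynomially worse. It remains open to characterize $d_{\rm non}$ for every $S$, and to remove the leverage hypothesis from Theorem 2.

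## Appendix

We use two Gaussian estimates. For a standard Gaussian matrix $\Gamma$ and fixed matrices $A,A'$, [13, Proposition 10.1] gives
$$\mathbb E\|A\Gamma A'\|\le\|A\|\|A'\|_F+\|A\|_F\|A'\|. \tag{3}$$
For a centered Gaussian vector $g$ with $\mathbb E\|g\|^2=\gamma^2>0$, and any $\kappa>0$,
$$\mathbb P(\|g\|^2\le\kappa\gamma^2)\le\sqrt{3\kappa}. \tag{4}$$
To see (4), diagonalize the covariance to get $\mathbb E\exp(-\|g\|^2/(2\kappa\gamma^2))\le(1+1/\kappa)^{-1/2}$, and apply Markov's inequality.

### A. Proof of Lemma 1

Put $N=\hat B-B$. Since $H\preceq I$, we may assume $b\le a$. Let $P$ and $\hat P$ project onto the leading $r$ left singular vectors of $B$ and $\hat B$, and let $\Delta=P-\hat P$. Then $\|\Delta\|\le1$, $\|\Delta\|_F^2\le2r$ and $\operatorname{tr}(\hat B^T\Delta\hat B)\le0$. Therefore
$$\|(I-\hat P)B\|_F^2-\beta^2=\operatorname{tr}(B^T\Delta B)\le-2\langle N,\Delta B\rangle-\langle N,\Delta N\rangle\le2|\langle N,\Delta B_1\rangle|+3a^2 .$$

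Write $B_1=FH^{1/2}$ with $F=\sum_i\sqrt{\sigma_i^2+\lambda}\,x_iz_i^T$. Then $|\langle N,\Delta B_1\rangle|\le b\|\Delta F\|_F$. Since $FF^T\preceq B_1B_1^T+\lambda I$,
$$\|\Delta F\|_F^2\le\|\Delta B_1\|_F^2+2\beta(B_1)^2 .$$
We have $\beta(B_1)\le\beta+a$ and
$$\|\Delta B_1\|_F\le\|(I-P)B_1\|_F+\|(I-\hat P)B_1\|_F\le(\beta+a)+(\beta+3a).$$
Thus $\|\Delta F\|_F\le4\beta+6a$, and
$$\|(I-\hat P)B\|_F^2\le\beta^2+8b\beta+15a^2. \tag{5}$$

Let $P'$ project onto the next $t$ left singular vectors of $\hat B$. These correspond to the $t$ largest of the $q-r$ remaining singular values. Hence
$$\sqrt\theta\,\beta\le\|P'\hat B\|_F+a\le\|P'B\|_F+2a,$$
and so $\|P'B\|_F^2\ge\theta\beta^2/2-4a^2$. Substituting this and (5) into
$$\|B-[\hat B]_{r+t}\|_F^2=\|(I-\hat P)B\|_F^2-\|P'B\|_F^2+\|(\hat P+P')N\|_F^2$$
proves the lemma. ∎

### B. Proof of Lemma 2

Let $Z=H^{1/2}\Gamma/\sqrt r$ with $\Gamma\in\mathbb R^{l\times r}$ standard Gaussian, and let $\Pi$ project onto the range of $Z$. By (3), $\mathbb E\|Z\|\le1+\sqrt2$, so $\mathbb P(\|Z\|>60)\le1/24$.

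For each $j$, $\|Z^Tv_j\|^2$ is distributed as $v_j^THv_j\,\chi_r^2/r$. By the Paley–Zygmund inequality, it is at least $v_j^THv_j/2$ with probability at least $1/12$. Since $ZZ^T\preceq\|Z\|^2\Pi$, we have $\|\Pi v_j\|^2\ge v_j^THv_j/7200$ with probability at least $1/24$.

Summing over $j$ gives $\mathbb EK(V\Pi,\eta)\gtrsim K(VH^{1/2},\eta)$. Finally, $K(V\Pi,\eta)\le K_r(\eta)$ because $\operatorname{rank}\Pi\le r$. ∎

### C. Upper bounds in Theorems 1 and 2

Let $R=M-B_0V^T$. Then $RV=B-B_0$ and $\mathbb E\|R\|_F^2\le2\nu^2$. Omitting indices with $v_j=0$, equation (1) gives
$$B(G)-B=\sum_j(\mathbf 1_{j\in\mathcal C}/p_j-1)R_jv_j^T .$$
Given $B_0$ and $G$, the terms are independent and centered. Hence
$$\mathbb E\big[\|(B(G)-B)G^{1/2}\|_F^2\,\big|\,B_0,G\big]=\sum_j(p_j^{-1}-1)\,v_j^TGv_j\,\|R_j\|^2\le\|R\|_F^2 .$$

With probability at least $0.8$, this squared norm is at most $20\nu^2$ for both $G_1$ and $G_2$. Lemma 1 then applies with $a=\sqrt\varepsilon\,\nu/8$ and $b=\delta\nu/8$. We have
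$$20a^2\le\tfrac12\varepsilon\nu^2,\qquad 8b\beta=\delta\nu\beta\le\tfrac12\varepsilon\nu^2+\tfrac12(\varepsilon+\theta)\beta^2 ,$$
so the excess is at most $\varepsilon\,\mathrm{OPT}$.

By Lemma 2, the expected number of columns is at most $C(K(V,\varepsilon)+K_r(\delta^2))$. Aborting before ten times this bound is exceeded leaves success probability at least $0.7$. For Theorem 1, $\delta=\varepsilon$. For Theorem 2, use $K(V,\varepsilon)\le l/\varepsilon$ and $K_r(\delta^2)\le r/\delta^2$. ∎

### D. Proofs of Lemmas 3 and 4

*Lemma 3.* Columns outside $J$ are zero. For a fixed set $T\subseteq J$, we have $\operatorname{Cov}y_T\succeq\operatorname{diag}(D_j)_{j\in T}$. Conditioning on $y_T$ therefore reduces the trace of the covariance of $g$ by
$$\operatorname{tr}\big(\operatorname{Cov}(g,y_T)(\operatorname{Cov}y_T)^{-1}\operatorname{Cov}(y_T,g)\big)\le\sum_{j\in T}\frac{\|\mathbb E[y_jg]\|^2}{D_j}\le\rho|T| .$$

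Fix the seed. The event that the algorithm reads exactly a given set is determined by the columns in that set. On this event, the law of $Y$ given $\mathcal F$ is thus the ordinary Gaussian conditional law, whose covariance depends only on the set. The law of total variance, summed over the $k$ rows, gives the bound. ∎

*Lemma 4.* Put $p_j=\min(1,\|w_j\|^2/\eta)$ and $a_j=\min(1,\eta/\|w_j\|^2)$, with $a_j=1$ if $w_j=0$. Then $a_j\|w_j\|^2=\eta p_j$ and $\sum_jp_j=K$. Let $A=\operatorname{diag}(a_j)$, and let $\Pi$ project onto the range of $A^{1/2}W$. Choose
$$\operatorname{Cov}x=A^{1/2}\Pi A^{1/2}/K,\qquad D_j=a_jp_j/K .$$
Both covariances are at most $I/K$, and their traces are at most $k/K$ and $1$ respectively. Both vectors vanish where $w_j=0$, and $D_j>0$ elsewhere.

Since $(\operatorname{Cov}x)W=AW/K$,
$$\mathbb E[y_jg]=\frac{a_j(1+p_j)}Kw_j,\qquad \operatorname{Cov}g=\frac1K\sum_ja_j(1+p_j)w_jw_j^T .$$
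The first identity gives $\|\mathbb E[y_jg]\|^2\le4\eta D_j/K$. The second gives $\mathbb E\|g\|^2=\frac\eta K\sum_jp_j(1+p_j)\in[\eta,2\eta]$. It also gives the last claim, where $a_j=1$ and $K=k/\eta$. ∎

### E. Proof of Lemma 5

Reading column $j$ of $M$ is equivalent to reading $y_j$. Suppose that $\rho\,\mathbb E|\mathcal C\cap J|\le10^{-14}\gamma^2$, and let $\mu=\mathbb E[g\mid\mathcal F]$. We restrict $B$ and the output $\tilde B$ to their first $r+1$ rows, which can only reduce the error. Then
$$BB^T=I+fg^T+gf^T+\|V^Ty\|^2ff^T .$$
The least eigenvalue of $fg^T+gf^T$ is $f^Tg-\|g\|$, so
$$\beta^2\le1-(\|g\|-f^Tg)+\|V^Ty\|^2. \tag{6}$$

Let $u$ be an $\mathcal F$-measurable unit vector with $u^T\tilde B=0$. Given $\mathcal F$, the vector $g-\mu$ is symmetric. Hence $(u^Tf)\,u^T(g-\mu)\ge0$ with probability at least $1/2$. In that case
$$\|B-\tilde B\|_F^2\ge\|u^TB\|^2\ge1+2(u^Tf)(u^Tg)\ge1-2\|\mu\|. \tag{7}$$

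Let $g_\perp=g-ff^Tg$. The choice of $f$ gives $\mathbb E\|g_\perp\|^2\ge\gamma^2/2$. By Markov's inequality, Lemma 3 and (4), the following all hold outside an event of probability $0.1$:
$$\|y\|\le10,\quad\|V^Ty\|^2\le100\varepsilon,\quad\|g\|\le10\gamma,\quad\|g_\perp\|^2\ge10^{-4}\gamma^2,\quad\|\mu\|\le10^{-6}\gamma .$$
They imply $\|g\|-f^Tg\ge\|g_\perp\|^2/(2\|g\|)\ge5\cdot10^{-6}\gamma$. By (6) and (7), with probability at least $0.4$ the excess is at least
$$3\cdot10^{-6}\gamma-100\varepsilon\ge200\varepsilon .$$
On the same event, the rank-$r$ candidate $(I-ff^T)W^T$ shows that $\mathrm{OPT}\le\|Wf+y\|^2\le121$. The algorithm thus fails with probability at least $0.4$, a contradiction. ∎

### F. Lower bound in Theorem 1

An algorithm that succeeds on every $M$ with probability $2/3$ also does so on any random $M$. Let $d$ be its budget.

*Step 1: $d\ge l$.* Let the only nonzero row of $M$ be $(Vg)^T$, with $g$ standard Gaussian. Then $\mathrm{OPT}=0$, so $g$ must be recovered exactly. After fewer than $l$ queries its conditional law has no atoms, and recovery has probability zero.

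*Step 2: $d\gtrsim K(V,\varepsilon)$.* For $\varepsilon>10^{-7}$ this follows from Step 1. Otherwise, apply Lemma 4 with $W=V$ and $\eta=10^7\varepsilon$, and let the only nonzero row of $M$ be $y^T$. Then $\beta=0$ and $\mathrm{OPT}\le\|y\|^2$.

Let $u^T$ be the corresponding row of $\tilde B$, and let $\mu=\mathbb E[g\mid\mathcal F]$. With probability at least $1/2$ we have $u^T(g-\mu)\le0$, and then
$$\|g-u\|^2\ge\|g\|^2-2u^T\mu+\|u\|^2\ge\|g\|^2-\|\mu\|^2 .$$
Suppose $d\le cK(V,\eta)$ with $c$ small. By (4), Markov's inequality and Lemma 3, outside probability $0.1$ we have $\|g\|^2\ge1000\varepsilon$, $\|y\|^2\le100$ and $\|\mu\|^2\le\varepsilon$. The algorithm then fails with probability at least $0.4$. Hence $d\gtrsim K(V,\eta)\gtrsim K(V,\varepsilon)$.

Steps 1 and 2 do not use the rank of the output, so they hold for every $t$.

*Step 3: $d\gtrsim K_r(\varepsilon^2)$.* Extend a maximizer for $K_r(\varepsilon^2)$ to a matrix $W$ with $r+1$ orthonormal columns in $\mathcal S$. Put $\eta=10^{16}\varepsilon^2$, so that $K(W,\eta)\gtrsim K_r(\varepsilon^2)$. If $K(W,\eta)\le2K(V,\varepsilon)$, then Step 2 suffices.

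Otherwise, form $W'$ by zeroing the rows of $W$ for which $\tau_j\ge\varepsilon$. There are at most $K(V,\varepsilon)$ such rows, so
$$K:=K(W',\eta)\ge\tfrac12K(W,\eta)\ge K(V,\varepsilon)\ge r+1 .$$
Take $y$ from Lemma 4 for $W'$. It vanishes on the zeroed rows, so $W^Ty=W'^Ty$ and
$$\mathbb E\|V^Ty\|^2\le\frac2K\sum_{\tau_j<\varepsilon}\tau_j\le\frac{2\varepsilon K(V,\varepsilon)}K\le2\varepsilon .$$
Lemma 5 gives $4\eta d/K>10^{-14}\eta$, and hence $d\gtrsim K_r(\varepsilon^2)$.

Finally, if $\tau\le\varepsilon^2$, then $K(V,\varepsilon)=l/\varepsilon$ and $K_r(\varepsilon^2)=r/\varepsilon^2$. ∎

### G. Lower bound in Theorem 2

Step 2 above gives $d\gtrsim l/\varepsilon$, and Theorem 1 covers $t=0$. Let $t\ge1$, and put
$$s=q-r,\qquad k=\min(r,s),\qquad h=t+\varepsilon s .$$
The second term of the theorem equals $rs/(\varepsilon h)$, which is at most $kq/(\varepsilon h)$. Let $L$ be a large absolute constant. If $k<Lh$, this term is $O(l/\varepsilon)$ and we are done. So assume $k\ge Lh$, which implies $k\ge L$.

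*The instance.* Set $\eta=L\varepsilon h/k$ and $\sigma^2=k\varepsilon/h$. Then $\varepsilon^2\le\eta\le\varepsilon$ and $\sigma\sqrt\eta=\varepsilon\sqrt L$. Let $W$ have $q$ orthonormal columns in $\mathcal S$. Its rows satisfy $\|w_j\|^2\le\tau\le\eta$, so $K=K(W,\eta)=q/\eta$.

Let the first $k$ rows of $Y\in\mathbb R^{q\times m}$ be independent copies of the vector in Lemma 4, and let the other rows be zero. Take $M=\sigma W^T+Y$, padded with zero rows, which we discard as before. With $Z=YW$,
$$BB^T=\sigma^2I+\sigma(Z+Z^T)+YVV^TY^T .$$

*The optimum.* Write the first $k$ rows of $Z$ as $[Z_1\ Z_2]$, with $Z_1$ square. Let $(x_i,z_i)_{i\le k}$ be the singular vector pairs of $Z_2$. Let $\Pi$ project onto the span of the $k$ vectors $(x_i,-z_i)/\sqrt2$ and of $s-k$ orthonormal vectors $(0,z)$ orthogonal to them. Such vectors exist because $q-k\ge s$. Since $\Pi$ has rank $q-r$,
$$\beta^2\le\operatorname{tr}(\Pi BB^T)\le s\sigma^2+\sigma(\operatorname{tr}Z_1-\|Z_2\|_*)+\|YV\|_F^2. \tag{8}$$

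*The output.* Some $\mathcal F$-measurable orthogonal projector $\hat\Pi$ of rank $s-t$ satisfies $\hat\Pi\tilde B=0$. The matrix $\mu=\mathbb E[Z\mid\mathcal F]$ has rank at most $k$. By conditional symmetry, with probability at least $1/2$ we have $\operatorname{tr}(\hat\Pi Z)\ge\operatorname{tr}(\hat\Pi\mu)\ge-\sqrt k\|\mu\|_F$. In that case
$$\|B-\tilde B\|_F^2\ge\operatorname{tr}(\hat\Pi BB^T)\ge(s-t)\sigma^2-2\sigma\sqrt k\|\mu\|_F. \tag{9}$$

*Comparison.* Lemmas 3 and 4, inequality (3) and $k\le q/2$ give
$$\mathbb E\|Z_2\|_F^2\ge k\eta/2,\qquad\mathbb E\|Z_2\|\le2\sqrt\eta,\qquad\mathbb E(\operatorname{tr}Z_1)^2\le\eta,$$
$$\mathbb E\|YV\|_F^2\le k(\eta+\tau)\le2k\varepsilon,\qquad\mathbb E\|Y\|_F^2\le2k,\qquad\mathbb E\|\mu\|_F^2\le4k\eta d/K .$$
Apply (4), Markov's inequality and $\|Z_2\|_*\ge\|Z_2\|_F^2/\|Z_2\|$. There are constants $c_1,C_1>0$, independent of $L$, such that outside probability $0.1$,
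$$\|Z_2\|_*\ge3c_1k\sqrt\eta,\qquad|\operatorname{tr}Z_1|\le C_1\sqrt\eta,\qquad\|\mu\|_F^2\le C_1k\eta d/K,$$
$$\|YV\|_F^2\le C_1k\varepsilon,\qquad\|Y\|_F^2\le C_1k .$$

Suppose $L\ge C_1/c_1$ and $d\le c_1^2K/(4C_1)$. By (8) and (9), with probability at least $0.4$ the excess is at least
$$c_1\sigma k\sqrt\eta-t\sigma^2-C_1k\varepsilon\ge(c_1\sqrt L-1-C_1)k\varepsilon .$$
On the same event, keeping $r$ rows of $\sigma W^T$ shows that
$$\varepsilon\,\mathrm{OPT}\le2\varepsilon s\sigma^2+2\varepsilon\|Y\|_F^2\le(2+2C_1)k\varepsilon .$$
For large $L$ the algorithm fails on this event. Hence $d\gtrsim K=kq/(L\varepsilon h)\gtrsim rs/(\varepsilon h)$. ∎

### H. Proof of Theorem 3

Here $\mathcal S$ consists of the polynomials of degree less than $l$ in the index $j$.

*Leverage scores.* Let such a polynomial $p$ have maximum modulus 1 on $[1,m]$. Markov's polynomial inequality gives $|p'|\le2l^2/(m-1)$. So $|p|\ge1/2$ on a subinterval of length $(m-1)/(4l^2)$, which contains at least $m/(8l^2)$ integers. Since $\tau_j=\max_p p(j)^2/\sum_ip(i)^2$, we obtain
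$$\tau\le32\,l^2/m\le\varepsilon^2 .$$
Theorem 1 now gives the order of $d_{\rm ad}$.

*Upper bounds.* By Lemma 1 with $B_1=\hat B$ and $b=a$, the output $[\hat B]_rV^T$ succeeds whenever $\|\hat B-B\|_F\le\varepsilon\nu/8$. Fact 1 with $\alpha=\varepsilon^2/192$ therefore gives $d_{\rm non}\lesssim l/\varepsilon^2$.

For uniform sampling, ordinary least squares has
$$\hat B-B=\Big(\sum_{j\in\mathcal C}E_jv_j^T\Big)\Big(\sum_{j\in\mathcal C}v_jv_j^T\Big)^{-1}.$$
By the matrix Chernoff bound for sampling without replacement [14, Theorem 2.2], the least eigenvalue of the second sum is below $d/(2m)$ with probability at most $l\exp(-d/(8m\tau))$.

Since $EV=0$, the cross terms in the second moment of the first sum are non-positive. Its expected squared Frobenius norm is thus at most $d\tau\nu^2/m$. For $d\ge Cl^2\ln l$, with probability at least $0.8$,
$$\|\hat B-B\|_F^2\le40m\tau\nu^2/d\le1280\,l^2\nu^2/d .$$
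So $d=O(l^2/\varepsilon^2+l^2\ln l)$ suffices. If this exceeds $m$, read every column.

*Localized polynomials.* We use standard Chebyshev peaking polynomials; see [12] for a similar use. Let $k$ be the odd number among $l-1$ and $l$, so that $k\ge l/2$. The function $\Phi(u)=\sin(k\arcsin u)/u$ is an even polynomial of degree $k-1$. It satisfies $|\Phi(u)|\le\min(k,1/|u|)$ on $[-1,1]$, and $\Phi(u)\ge2k/\pi$ for $|u|\le1/k$. Consider two kinds of index set $J$.

- **(a)** $J$ is a block of $\lfloor m/l\rfloor$ consecutive indices starting at $j_0$. Take $p(j)=\Phi((j-j_0)/m)$. Comparison with an integral gives $\|p\|^2\le k^2+4km\le5km$, and $p\ge2k/\pi$ on $J$.
- **(b)** $J$ consists of the first $\lfloor m/l^2\rfloor$ indices. Take $p(j)=\Phi(\sqrt{(j-1)/m})^2$. Then $\|p\|^2\le k^4+2k^2m\le3k^2m$, and $p\ge(2k/\pi)^2$ on $J$.

In both cases $p\in\mathcal S$, and the unit vector $\varphi=\mathbf 1_J/\sqrt{|J|}$ satisfies $\langle p,\varphi\rangle^2\ge\|p\|^2/150$.

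*Lower bounds.* Put $\varepsilon_0=10^{-16}/150$ and $\eta=\varepsilon^2/\varepsilon_0$, so that $\tau\le\eta\le\varepsilon$ and $|J|\ge1/\eta$. Let $W$ be an orthonormal basis of an $(r+1)$-dimensional subspace of $\mathcal S$ containing $p$.

Let $x$ be centered Gaussian with covariance $\eta\varphi\varphi^T$, and let $z$ be independent noise with $D_j=\mathbf 1_{j\in J}/|J|$. Then $y=x+z$ satisfies
$$\mathbb E\|y\|^2\le2,\qquad\mathbb E\|V^Ty\|^2\le\eta+\tau\le2\varepsilon,\qquad\gamma^2\ge\eta/150=10^{16}\varepsilon^2 .$$
For $j\in J$ we have $\mathbb E[y_jg]=\eta W^T\varphi/\sqrt{|J|}+w_j/|J|$, so
$$\|\mathbb E[y_jg]\|^2/D_j\le2\eta^2+2\tau/|J|\le4\eta^2 .$$
Thus $y$ is $4\eta^2$-masked, and Lemma 5 gives $\mathbb E|\mathcal C\cap J|\gtrsim1/\varepsilon^2$.

For a non-adaptive algorithm, the law of $\mathcal C$ does not depend on $M$. Summing over $l$ disjoint blocks of kind (a) gives $d\gtrsim l/\varepsilon^2$. For uniform sampling, the set of kind (b) has $\mathbb E|\mathcal C\cap J|\le d/l^2$, which gives $d\gtrsim l^2/\varepsilon^2$. ∎
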